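\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calN{\mathcal{N}}
\def\calS{\mathcal{S}}
\def\calU{\mathcal{U}}
\def\calB{\mathcal{B}}
\def\tF{\tilde{F}}
\def\Vol{\mathrm{Vol}}
\def\var{\mathrm{var}}
\def\dth{\,\mathrm{d}\theta}
\def\be{\mathbf{e}}
\def\inner#1#2{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{fact}{Fact}

\title{Counting real zeros of random fewnomials with Monte Carlo generators:\\ The square-root conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ polynomials in $n$ variables with independent standard Gaussian coefficients, the $i$-th having $t_i$ terms.
B\"urgisser conjectured that the expected number of their positive common zeros is at most $\kappa(n)V_0\sqrt{t_1\cdots t_n}$, where $V_0$ counts the vertices of the sum of the Newton polytopes.
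We show that the conjecture is false for every $n\geq 2$, and that it is true up to logarithmic factors.
For polynomials sharing a support of size $t$, we lower the known bound $O(t^n)$ to its correct exponent, which is $n/2$ for unit variances and $\lceil n/2\rceil$ for arbitrary variances.
The extremal order is exactly $t\log t$ for $n=2$, and exactly $t^{(n+1)/2}$ for odd $n$ and arbitrary variances.
The expected number of zeros is a Fisher information volume of log-sum-exp Bregman generators.
Following the principle of Monte Carlo Information Geometry, we sample the terms of these generators once and keep the sample for all parameter values.
The sampled generators are exactly convex, and their convexity yields the square root.
\end{abstract}

\noindent{\bf Keywords}: Random fewnomial, Real zeros, Exponential family, Bregman generator, Monte Carlo Information Geometry, Fisher--Rao volume, Upper bound theorem.

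\section{Introduction}

We define random fewnomial systems in \S\ref{sec:sys}, express their expected number of zeros with Bregman generators in \S\ref{sec:geo}, and compare our results with earlier bounds in \S\ref{sec:res}.
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $n$.

\subsection{Random fewnomial systems}\label{sec:sys}

By Descartes' rule, a univariate polynomial with $t$ terms has fewer than $t$ positive zeros, whatever its degree.
In several variables, the classical degree-free bounds are exponential in the number of terms~\cite{Kho,BS}.
This gap motivates the study of the average case, in which the exponents are arbitrary and the coefficients are random.

\begin{definition}[Random fewnomial system]
Fix sets $A_i\subset\R^n$ of finite cardinalities $t_i\geq 1$, and numbers $\sigma_{i,a}>0$. With independent standard Gaussian variables $\xi_{i,a}$, let
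\[
f_i(x)=\sum_{a\in A_i}\sigma_{i,a}\,\xi_{i,a}\,x^a,\qquad i=1,\ldots,n.
\]
We write $\calN$ for the expected number of nondegenerate common zeros in $\R^n_{>0}$.
The system is {\em standard} if all $\sigma_{i,a}=1$. It is {\em unmixed} if $A_i$ and $\sigma_{i,a}$ do not depend on $i$.
\end{definition}

Let $E_n(t)$ be the supremum of $\calN$ over the standard unmixed systems with at most $t$ terms, and $E_n^\var(t)$ the supremum over all unmixed systems with at most $t$ terms.

\subsection{Zeros and the geometry of finite exponential families}\label{sec:geo}

Substitute $x_l=e^{\theta_l/2}$, and define
\begin{equation}\label{eq:gen}
u_{i,a}(\theta)=\inner{a}{\theta}+\log\sigma_{i,a}^2,\qquad
F_i=\log\sum_{a\in A_i}e^{u_{i,a}},\qquad p_{i,a}=e^{u_{i,a}-F_i}.
\end{equation}
The function $F_i$ generates the exponential family $p_i(\theta)$ on $A_i$.
Its Hessian is the Fisher information, that is, the covariance matrix of $a$ under $p_i(\theta)$.
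We drop the index $i$ when no confusion can arise.

\begin{property}[Kac--Rice formula, see~\cite{EK,AW}]\label{prop:kr}
Let $G_i\sim N(0,\nabla^2F_i(\theta))$ be independent. Then
\[
\calN=(8\pi)^{-n/2}\int_{\R^n}\delta(\theta)\dth,\qquad \delta(\theta):=\E|\det(G_1,\ldots,G_n)|.
\]
For an unmixed system, $\calN=\gamma_n\Vol(F)$, where $\Vol(F):=\int\sqrt{\det\nabla^2F}\dth$ and $\gamma_n>0$ depends only on $n$.
\end{property}

Indeed, the normalized equation $e^{-F_i/2}f_i=\sum_a\xi_{i,a}\sqrt{p_{i,a}}$ has unit variance, and is independent of its gradient, whose covariance is $\frac14\nabla^2F_i$.

\begin{property}[Domination rule]\label{prop:dom}
Suppose that $\sqrt{y^\top\nabla^2F_i(\theta)y}\leq\sum_jw_{ij}|\inner{v_{ij}}{y}|$ for all $y$ and $i$, with $w_{ij}\geq0$. Then
\[
\delta(\theta)\leq\sum_{j_1,\ldots,j_n}w_{1j_1}\cdots w_{nj_n}\,|\det(v_{1j_1},\ldots,v_{nj_n})|.
\]
\end{property}

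To see this, fix all columns but the $i$-th. The determinant is then of the form $\inner{G_i}{y}$, and $\E|\inner{G_i}{y}|\leq\sqrt{y^\top\nabla^2F_i\,y}$. The columns can thus be replaced one at a time.

In a finite family of distinct affine functions, the values at $\theta$ are distinct outside finitely many hyperplanes, which we always ignore.
The {\em rank} $r_u(\theta)$ is the position of $u(\theta)$ in decreasing order, so the largest value has rank $1$.
We write $r_a$ for the rank of $u_a$. For all terms $a,b$ of one equation,
\begin{equation}\label{eq:p}
p_a\leq 1/r_a,\qquad p_a\leq e^{-(u_b-u_a)}.
\end{equation}

\subsection{The square-root conjecture}\label{sec:res}

The best degree-free bounds known to us are the following.
B\"urgisser, Erg\"ur and Tonelli-Cueto~\cite{BET} proved $E_n^\var(t)\leq2^{1-n}\binom tn$.
Jindal, Pandey, Shukla and Zisopoulos~\cite{JPSZ} settled the standard univariate case: $E_1(t)\asymp\sqrt t$.
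For standard systems, B\"urgisser~\cite{Bur} proved $\calN\leq(2\pi)^{-n/2}V_0\prod_i(t_i-1)$, where $V_0$ is the number of vertices of the Minkowski sum of the convex hulls of the $A_i$.
Erg\"ur, Telek and Tonelli-Cueto~\cite{ETT} proved $\calN\leq4^{-n}\prod_it_i(t_i-1)$ for arbitrary variances.

Products of univariate examples have about $\sqrt{t_1\cdots t_n}$ zeros on average. B\"urgisser~\cite{Bur} conjectured that every standard system satisfies
\begin{equation}\label{eq:conj}
\calN\leq\kappa(n)\,V_0\,\sqrt{t_1\cdots t_n}
\end{equation}
for some function $\kappa$. We prove three theorems.

\begin{theorem}[The conjecture is false]\label{thm:false}
For every $n\geq2$ and all large $t$, there is a standard system with nonnegative integer exponents, $t_i\leq t$ and $V_0\leq2^n$, such that
$\calN\gtrsim t^{n/2}(\log t)^{\lfloor n/2\rfloor}$.
For even $n$, Eq.~\ref{eq:conj} also fails for unmixed systems whose Newton polytope is a simplex.
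\end{theorem}

A {\em cell} is a nonempty set of the form $\{\theta: v_i\text{ has rank $1$ in $A_i$ for all }i\}$, with $v_i\in A_i$.
Let $V$ be the number of cells.
In a standard system the cells are the normal cones at the vertices of the Minkowski sum, up to null sets, so $V=V_0$.

\begin{theorem}[The conjecture holds up to logarithms]\label{thm:mixed}
Every system, with arbitrary variances, satisfies
\[
\calN\leq V\,\prod_{i=1}^n3\sqrt{t_i}\,(2+\log t_i)^2 .
\]
\end{theorem}

For unmixed systems we remove the factor $V$.

\begin{theorem}[Unmixed systems]\label{thm:unmixed}
Fix $n\geq2$ and let $t$ be large.
\begin{enumerate}
\item[(a)] $E_2(t)\asymp E_2^\var(t)\asymp t\log t$.
\item[(b)] For even $n$, we have $t^{n/2}\log t\lesssim E_n(t)\leq E_n^\var(t)\lesssim t^{n/2}(\log t)^{3n}$.
\item[(c)] For odd $n$, we have $t^{n/2}\lesssim E_n(t)\lesssim t^{n/2}(\log t)^{3n}$ and $E_n^\var(t)\asymp t^{(n+1)/2}$.
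\end{enumerate}
\end{theorem}

Table~\ref{tab:res} compares these bounds with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|l|}\hline
Systems & Earlier upper bound & New upper bound & Lower bound\\ \hline\hline
Standard, $t_i\leq t$, $V_0\leq 2^n$ & $t^n$ \cite{Bur} & $t^{n/2}\log^{2n}t$ & $t^{n/2}\log^{\lfloor n/2\rfloor}t$\\ \hline
Unmixed, $n=2$ & $t^2$ \cite{BET} & $t\log t$ & $t\log t$\\
Unmixed, $n$ even & $t^n$ \cite{BET} & $t^{n/2}\log^{3n}t$ & $t^{n/2}\log t$\\
Unmixed, $n\geq3$ odd, standard & $t^n$ \cite{BET} & $t^{n/2}\log^{3n}t$ & $t^{n/2}$\\
Unmixed, $n\geq3$ odd & $t^n$ \cite{BET} & $t^{(n+1)/2}$ & $t^{(n+1)/2}$\\ \hline
\end{tabular}
\caption{Largest expected number of positive zeros, up to factors depending on $n$.\label{tab:res}}
\end{table}

Our starting point is the Monte Carlo Information Geometry of Nielsen and Hadjeres~\cite{NH}.
They replace a generator by an estimate built from one sample that is reused for all parameters.
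The estimate is itself convex, so the combinatorial structures computed from it are consistent.
We apply this principle to the generators of Eq.~\ref{eq:gen}, in their piecewise linear limit, and use the consistency to count.
The counting draws on computational geometry: the sampling argument of Clarkson and Shor~\cite{CS}, Seidel's proof of the upper bound theorem~\cite{Sei}, and Matou\v{s}ek's shallow cuttings~\cite{Mat}.
The decomposition of the Kac--Rice integral into cells comes from~\cite{Bur}.

\subsection{Paper organization}

The lower bounds are proved in \S\ref{sec:low}, first for order $2$ and then for any order.
In \S\ref{sec:mc}, we introduce polyhedral Monte Carlo generators and prove Theorem~\ref{thm:mixed}.
The upper bounds of Theorem~\ref{thm:unmixed} are proved in \S\ref{sec:un}, again beginning with order $2$.
We apply them to exponential families in \S\ref{sec:app} and conclude in \S\ref{sec:concl}.

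\section{Systems with many zeros}\label{sec:low}

As in the univariate examples of~\cite{JPSZ}, we use exponents of widely different magnitudes.
The new feature is that we place them on a hyperbola, so that every {\em pair} of terms contributes its own region of parameters.
Note that $\sqrt{\det\nabla^2F}\dth$ is invariant under affine changes of $\theta$.

\subsection{The order-$2$ case}\label{sec:low2}

For integers $m,R\geq2$, consider the standard unmixed system with support
\[
A=\{(R^i,R^{m+1-i}):1\leq i\leq m\}\cup\{(0,0),(R^{m+2},0),(0,R^{m+2})\}.
\]
Its Newton polygon is a triangle. For $1\leq\alpha<\beta\leq m$, consider the box
\begin{equation}\label{eq:box}
\theta=\left(-s_1R^{-\beta},\,-s_2R^{-(m+1-\alpha)}\right),\qquad s\in(1,2)^2.
\end{equation}
These boxes are pairwise disjoint. On such a box, the $i$-th point of the hyperbola contributes
\[
\exp\left(-s_1R^{i-\beta}-s_2R^{\alpha-i}\right)
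\]
to $e^F$. As $R\to\infty$, this function of $s$ converges uniformly, with all its derivatives.
The limit is $e^{-s_1}$ for $i=\beta$, $e^{-s_2}$ for $i=\alpha$, $1$ for $\alpha<i<\beta$, and $0$ otherwise.
The origin contributes $1$, and the contributions of the other two vertices tend to $0$.
Hence $F$ converges in $C^2$ to $\log(k+e^{-s_1}+e^{-s_2})$, with $k=\beta-\alpha$.

In any dimension, the Hessian of $H_k(s)=\log(k+\sum_{l=1}^ne^{-s_l})$ is $\mathrm{diag}(q)-qq^\top$, where $q_l=e^{-s_l-H_k(s)}$. Therefore
\begin{equation}\label{eq:hk}
\sqrt{\det\nabla^2H_k}=\Big(q_1\cdots q_n\big(1-\textstyle\sum_lq_l\big)\Big)^{1/2}\gtrsim k^{-n/2}\qquad\text{on }(1,2)^n,\text{ for }k\geq1.
\end{equation}
For $R$ large enough in terms of $m$, summing over the boxes gives
\begin{equation}\label{eq:low2}
\calN\gtrsim\sum_{k=1}^{m-1}\frac{m-k}{k}\gtrsim m\log m.
\end{equation}
Since $V_0=3$ and $t_1=t_2=m+3$, this contradicts Eq.~\ref{eq:conj}.

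\subsection{The general $n$-order case}

Let $h=\lfloor n/2\rfloor$, and let $\be_1,\ldots,\be_n$ be the canonical basis.

\begin{lemma}[Standard unmixed systems]\label{lem:low}
For $n\geq1$ and large $t$, there is a standard unmixed system with at most $t$ terms and nonnegative integer exponents, whose Newton polytope is a simplex, such that $\calN\gtrsim t^{n/2}\log t$ if $n$ is even and $\calN\gtrsim t^{n/2}$ if $n$ is odd.
\end{lemma}

\begin{proof}
The support consists of the origin, the $n$ points $R^{m+2}\be_l$, and the points $R^i\be_{2j-1}+R^{m+1-i}\be_{2j}$ for $1\leq i\leq m$ and $1\leq j\leq h$.
For odd $n$ we add the points $R^i\be_n$, $1\leq i\leq m$. We choose $m\asymp t$ so that there are at most $t$ terms.

Choose a pair $\alpha_j<\beta_j$ in each of the $h$ coordinate planes, put $d_j=\beta_j-\alpha_j$, and parametrize this plane as in Eq.~\ref{eq:box}.
For odd $n$, also choose $1\leq\tau\leq m$ and put $\theta_n=-s_nR^{-\tau}$ with $s_n\in(1,2)$. For even $n$, set $\tau=1$.
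The resulting boxes are disjoint. As in \S\ref{sec:low2}, $F$ converges in $C^2$ on each box to $H_k$, with $k=\tau+\sum_j(d_j-1)$.
By Eq.~\ref{eq:hk}, the box contributes $\gtrsim k^{-n/2}$ when $R$ is large.

For odd $n$, there are $\gtrsim m^n$ boxes and $k\leq nm$, so $\calN\gtrsim m^{n/2}$.
For even $n$, every vector $d$ with entries at most $m/2$ occurs in at least $(m/2)^h$ boxes. Thus
\[
\calN\gtrsim m^h\sum_{1\leq d_1,\ldots,d_h\leq m/2}(d_1+\cdots+d_h)^{-h}\gtrsim m^h\log m,
\]
because each dyadic cube $(2^{l-1},2^l]^h$ in the range contributes at least $(2h)^{-h}$ to the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Take $h$ independent copies of the system of \S\ref{sec:low2} in disjoint pairs of variables.
If $n$ is odd, add the univariate system of Lemma~\ref{lem:low} in the last variable.
The expected numbers of zeros multiply, and $V_0=3^h2^{n-2h}\leq2^n$.
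The last assertion follows from Lemma~\ref{lem:low}.
\end{proof}

The remaining lower bound is a probabilistic form of the usual patchworking construction~\cite{Stu}.

\begin{lemma}[Arbitrary variances]\label{lem:lowvar}
For odd $n=2\nu-1$ and large $t$, we have $E_n^\var(t)\gtrsim t^\nu$.
\end{lemma}

\begin{proof}
Let $v_1,w_1,\ldots,v_\nu,w_\nu$ be the vertices of an $n$-simplex.
Take the $\nu(m+1)$ exponents $a_{j,i}=(m-i)v_j+iw_j$, $0\leq i\leq m$, with variances $e^{-Ri^2}$.
For each $(i_1,\ldots,i_\nu)\in\{0,\ldots,m-1\}^\nu$, there is an affine function $L$ with
\[
L(a_{j,i})=i^2-(i-i_j)(i-i_j-1),
\]
since the right-hand side is affine in $i$.
The gradients $\theta^*=\nabla L$ are distinct, because $\inner{w_j-v_j}{\theta^*}=2i_j+1$. We have
\[
u_{a_{j,i}}(R\theta^*+\theta)=\inner{a_{j,i}}{\theta}-R(i-i_j)(i-i_j-1)-RL(0).
\]
As $R\to\infty$, the function $F(R\theta^*+\cdot)+RL(0)$ converges in $C^2$ on compact sets to the generator of the $n+1$ affinely independent exponents $a_{j,i_j},a_{j,i_j+1}$.
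The limit system has one positive zero when the kernel of its $n\times(n+1)$ Gaussian matrix meets the positive orthant, and none otherwise. This event has probability $2^{-n}$.
Balls of any fixed radius around the points $R\theta^*$ are eventually disjoint, so $\liminf_{R\to\infty}\calN\geq2^{-n}m^\nu$.
\end{proof}

Lemmas~\ref{lem:low} and~\ref{lem:lowvar} give all the lower bounds of Theorem~\ref{thm:unmixed}.

\section{Monte Carlo generators and mixed systems}\label{sec:mc}

\subsection{Polyhedral Monte Carlo generators}

\begin{definition}[Polyhedral Monte Carlo generator]
Let $\calU$ be a finite set of affine functions and $k\geq1$ an integer. Form $\calS\subset\calU$ by keeping each element independently with probability $1/k$.
The polyhedral Monte Carlo generator at rate $1/k$ is $\tF=\max_{u\in\calS}u$.
\end{definition}

This is the zero-temperature limit of a sampled log-sum-exp generator.
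At a given $\theta$, the function $u$ attains the maximum exactly when it is kept and the $r_u(\theta)-1$ larger ones are discarded. Hence
\begin{equation}\label{eq:surv}
\Pr\big(u\text{ attains }\tF(\theta)\big)=\frac1k\Big(1-\frac1k\Big)^{r_u(\theta)-1}\geq\frac1{ek}\qquad\text{if }r_u(\theta)\leq k.
\end{equation}
Since the same sample serves all $\theta$, each realization of $\tF$ is convex. The next lemma exploits this by adapting the argument of~\cite{Sei}.

\begin{lemma}[Square-root bound for convex equations]\label{lem:sqrt}
Let $\tF_i$ be the maximum of $m_i$ affine functions on $\R^n$, and let $s\in\R^n$.
Call a solution of $\tF_i(\theta)=s_i$, $i=1,\ldots,n$, {\em regular} if each maximum is attained there by a unique function $u_i$, and the gradients $\nabla u_i$ are linearly independent.
There are at most $2^n\sqrt{m_1\cdots m_n}$ regular solutions.
\end{lemma}

\begin{proof}
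Fix a vector $z$ that is not in the span of any $n-1$ gradients of the given functions.
At a regular solution $\theta$, write $z=\sum_i\lambda_i\nabla u_i$. All $\lambda_i$ are nonzero. Let $I=\{i:\lambda_i>0\}$.

Suppose that a different regular solution $\theta'$ has the same set $I$, and the same functions $u_i$ for $i\notin I$. Then
\[
\inner{z}{\theta'-\theta}=\sum_{i\in I}\lambda_i\,(u_i(\theta')-s_i)<0.
\]
Indeed $u_i(\theta')\leq\tF_i(\theta')=s_i$, and equality for all $i$ would force $\theta'=\theta$.
Exchanging $\theta$ and $\theta'$ gives a contradiction.
So a regular solution with a given $I$ is determined by $(u_i)_{i\notin I}$.
Replacing $z$ by $-z$ shows that it is also determined by $(u_i)_{i\in I}$.
The number of such solutions is thus at most
\[
\min\Big(\prod_{i\in I}m_i,\prod_{i\notin I}m_i\Big)\leq\sqrt{m_1\cdots m_n},
\]
and there are $2^n$ sets $I$.
\end{proof}

\begin{lemma}[Rank-weighted determinant integral]\label{lem:rank}
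Let $\calU_i$ be a set of $t_i$ affine functions on $\R^n$, for $i=1,\ldots,n$, with ranks taken inside each $\calU_i$. For every integrable $\psi\geq0$ on $\R^n$,
\[
\int\sum_{u_i\in\calU_i}\frac{|\det(\nabla u_1,\ldots,\nabla u_n)|}{\sqrt{r_{u_1}\cdots r_{u_n}}}\,\psi(u_1,\ldots,u_n)\dth
\leq\Big(\prod_{i=1}^n12\sqrt{t_i}\,(2+\log t_i)\Big)\int\psi .
\]
\end{lemma}

\begin{proof}
Draw independent polyhedral generators $\tF_i$ from the $\calU_i$ at rates $1/k_i$, with sample sizes $m_i$. Let $\Phi=(\tF_1,\ldots,\tF_n)$.
Changing variables on each region where $\Phi$ is affine and using Lemma~\ref{lem:sqrt}, we get
\[
\int\psi(\Phi)\,|\det D\Phi|\dth\leq2^n\sqrt{m_1\cdots m_n}\int\psi.
\]
The left-hand side is read as $0$ if a sample is empty.
Take expectations, and use Eq.~\ref{eq:surv} and $\E\sqrt{m_i}\leq\sqrt{t_i/k_i}$:
\[
\int\sum_{u_i:\ r_{u_i}\leq k_i}|\det(\nabla u_1,\ldots,\nabla u_n)|\,\psi(u_1,\ldots,u_n)\dth\leq\Big(\prod_i2e\sqrt{t_ik_i}\Big)\int\psi.
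\]
Now group the ranks into classes $(k/2,k]$ with $k=1,2,4,\ldots$. On such a class, $r^{-1/2}\leq\sqrt{2/k}$.
There are at most $\log_2(4t_i)$ classes for $\calU_i$, and $2\sqrt2\,e\log_2(4t_i)\leq12(2+\log t_i)$.
\end{proof}

\subsection{The mixed case}

For $k\geq1$, let $\phi_k(s)=\min(1,\sqrt k\,e^{-s/2})$ for $s\geq0$, and $\phi_k(s)=0$ for $s<0$. Then $\int\phi_k=2+\log k$.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Consider the cell of $(v_1,\ldots,v_n)$.
A variance is at most the second moment about any point, so on this cell
\[
\sqrt{y^\top\nabla^2F_i\,y}\leq\sum_{a\in A_i}\sqrt{p_{i,a}}\,|\inner{a-v_i}{y}|
\leq\sum_{a\in A_i}\frac{\phi_{t_i}(u_{i,v_i}-u_{i,a})}{\sqrt{r_a}}\,|\inner{a-v_i}{y}|.
\]
The second inequality follows from Eq.~\ref{eq:p} and $r_a\leq t_i$.
Apply Property~\ref{prop:dom}, and then Lemma~\ref{lem:rank} with
\[
\calU_i=\{u_{i,a}-u_{i,v_i}:a\in A_i\},\qquad\psi(s)=\prod_i\phi_{t_i}(-s_i).
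\]
Subtracting $u_{i,v_i}$ does not change the ranks.
The integral of $\delta$ over the cell is therefore at most $\prod_i12\sqrt{t_i}(2+\log t_i)^2$.
Sum over the $V$ cells, and use Property~\ref{prop:kr} with $12/\sqrt{8\pi}<3$.
\end{proof}

\section{Monte Carlo generators and unmixed systems}\label{sec:un}

Fix an unmixed system with $t\geq2$ terms.
The factor $V$ arose from measuring every exponent relative to the term of rank $1$.
To avoid it, we move most of the weight to differences between terms of comparable rank.
At a given $\theta$, let $o$ denote the term of rank $1$.
Call $(a,b)$ a {\em near pair} if $r_a/2\leq r_b<r_a$, and call $(a,o)$ a {\em top pair} if $a\neq o$.

\begin{lemma}[Pair decomposition of the Fisher metric]\label{lem:pair}
For every $y\in\R^n$,
\[
\sqrt{y^\top\nabla^2F\,y}\leq3\sum_{(a,b)\text{ near}}\frac{\sqrt{p_a}}{r_a}\,|\inner{a-b}{y}|+3\sum_{a\neq o}\sqrt{\frac{p_a}{r_a}}\,|\inner{a-o}{y}|.
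\]
\end{lemma}

The proof is given in Appendix~\ref{sec:pair}. Below, $k$ and $k'$ range over the powers of two in $[2,2t)$. There are $O(\log t)$ of them.

\subsection{The order-$2$ case}

Let $n=2$, and write $D(a_0,a_1,a_2)=|\det(a_1-a_0,a_2-a_0)|$. In this dimension Euler's formula takes the place of Lemma~\ref{lem:sqrt}.

\begin{lemma}[Planar triples]\label{lem:triple}
For positive integers $k_0,k_1,k_2$ and integrable $\psi\geq0$ on $\R^2$,
\[
\int\sum_{a_i:\ r_{a_i}\leq k_i}D(a_0,a_1,a_2)\,\psi(u_{a_1}-u_{a_0},u_{a_2}-u_{a_0})\dth\lesssim t\,(\min_ik_i)(\max_ik_i)\int\psi.
\]
\end{lemma}

\begin{proof}
Draw independent polyhedral generators $\tF_0,\tF_1,\tF_2$ from $\{u_a\}$ at rates $1/k_i$, with sample sizes $m_i$.
Let $\Phi=(\tF_1-\tF_0,\tF_2-\tF_0)$, and write $\{i,j,l\}=\{0,1,2\}$ with $k_l\leq k_j\leq k_i$.

Fix $(s_1,s_2)$ and put $s_0=0$. Consider a solution of $\Phi(\theta)=(s_1,s_2)$ at which the three maximizers are unique and have affinely independent exponents.
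The point $(\theta,\tF_0(\theta))$ lies in the relative interior of an edge of the polyhedron
\[
\{(\theta,z)\in\R^3:z\geq\tF_i(\theta)-s_i,\ z\geq\tF_j(\theta)-s_j\}.
\]
This polyhedron has at most $m_i+m_j$ facets, hence at most $3(m_i+m_j)$ edges.
Along that edge, the convex function $\tF_l(\theta)-s_l-z$ vanishes at our point with nonzero derivative, which can happen at most twice per edge.
So there are at most $6(m_i+m_j)$ such solutions, and
\[
\E\int\psi(\Phi)\,|\det D\Phi|\dth\leq\frac{12\,t}{k_j}\int\psi.
\]
By Eq.~\ref{eq:surv}, the integral in the statement is at most $e^3k_0k_1k_2$ times the left-hand side.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:unmixed}(a)]
By Lemma~\ref{lem:pair} and Property~\ref{prop:dom}, $\delta$ is at most a weighted sum of the determinants $|\det(a-b,a'-b')|$, where each of $(a,b)$ and $(a',b')$ is a near pair or a top pair.
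Fix their types, and fix the classes $r_a\in(k/2,k]$ and $r_{a'}\in(k'/2,k']$. Put
\[
M=kp_a/2\leq1,\qquad M'=k'p_{a'}/2\leq1,\qquad\Delta=\log\frac2{MM'}.
\]
The weight of $(a,b)$ is $\lesssim k^{-3/2}\sqrt M$ for a near pair and $\lesssim k^{-1}\sqrt M$ for a top pair, and likewise for $(a',b')$. We have
\[
|u_{a'}-u_a-\log(k/k')|\leq\Delta,\qquad0\leq u_o-u_a\leq\log k+\Delta.
\]
If $(a,b)$ is near, then $p_b\leq4/k$, so $0\leq u_b-u_a\leq\Delta$. If $(a',b')$ is near, then in the same way $0\leq u_{b'}-u_{a'}\leq\Delta$.

We bound each determinant by
\[
|\det(a-b,a'-b')|\leq D(a,b,a')+D(a,b,b').
\]
For each of these two triples $(a,a_1,a_2)$, the vector $s=(u_{a_1}-u_a,u_{a_2}-u_a)$ is within sup-distance $2\Delta$ of a set $K$ that depends only on the types, the classes and the choice of triple.
The set $K$ is a segment of length $\log k$ if the triple contains the second term of a top pair, and a point otherwise. (A triple containing $o$ twice has $D=0$.)
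Hence
\[
\sqrt{MM'}=\sqrt2\,e^{-\Delta/2}\leq\psi(s):=\sqrt2\,e^{-\mathrm{dist}_\infty(s,K)/4},
\]
with $\int\psi\lesssim\log(2k)$ for a segment and $\int\psi\lesssim1$ for a point.
We now integrate using Lemma~\ref{lem:triple}. By symmetry there are three cases.

\begin{description}
\item[Two near pairs, $k'\leq k$.] Both triples have rank bounds $(k,k,k')$, and the omitted term has at most $k'$ possible values. The contribution to $\int\delta$ is
\[
\lesssim(kk')^{-3/2}\cdot k'\cdot tkk'=t\sqrt{k'/k}.
\]
\item[A near pair $(a,b)$ and a top pair $(a',o)$.] The triple $(a,b,a')$ has rank bounds $(k,k,k')$. The triple $(a,b,o)$ has rank bounds $(k,k,1)$, with at most $k'$ values for the omitted term. The contribution is
\[
\lesssim k^{-3/2}k'^{-1}\big(tkk'+k'\,tk\log(2k)\big)\lesssim t\,k^{-1/2}\log(2k).
\]
\item[Two top pairs, $k\leq k'$.] Only $(a,o,a')$ contributes, with rank bounds $(k,1,k')$. The contribution is
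\[
\lesssim(kk')^{-1}\,tk'\log(2k)=t\,k^{-1}\log(2k).
\]
\end{description}
In each case, the sum over $k$ and $k'$ is $\lesssim t\log t$.
\end{proof}

\subsection{The general $n$-order case}

Let $n\geq2$, and let $T_k(\theta)$ be the set of terms of rank at most $k$. These sets can be covered by a small number of small sets.

\begin{fact}[Shallow cutting lemma~\cite{Mat}]\label{fact:cut}
Consider $t$ nonvertical hyperplanes in general position in $\R^q$, with $q\geq2$ and $1\leq k\leq t$.
The points having at most $k$ hyperplanes strictly above them can be covered by $O_q((t/k)^{\lfloor q/2\rfloor})$ possibly unbounded simplices, each of whose interiors meets at most $k$ hyperplanes.
\end{fact}

\begin{lemma}[Covering the leading terms]\label{lem:cover}
Let $d=\lfloor n/2\rfloor$ for a standard system and $d=\lceil n/2\rceil$ otherwise.
For $k<2t$, there is a family $\calB_k$ of $\lesssim(t/k)^d$ subsets of $A$, each of size at most $2k$, such that every $T_k(\theta)$ is contained in one of them.
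\end{lemma}

\begin{proof}
For $k\geq t$, take $\{A\}$. Otherwise apply Fact~\ref{fact:cut} to the graphs of the $u_a$ in $\R^{n+1}$.
We may assume general position, since the finitely many sets $T_k(\theta)$ all persist under a small perturbation.
For each set $T=T_k(\theta)$, the points below the graphs of $T$ and above all the others form a nonempty open set, which meets the interior of some simplex.
For every simplex met in this way, put in $\calB_k$ the set of terms whose graph passes above some interior point of the simplex.
This set contains $T$, and its other elements have graphs that meet the interior. Its size is thus at most $2k$.

For a standard system, the ranks are invariant under positive scaling of $\theta$.
We may then restrict $\theta$ to the two hyperplanes $\theta_n=\pm1$, and apply the same argument in $\R^n$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:unmixed}(b) and (c)]
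For $r_b<r_a$, put
\[
w(a,b)=\frac{\sqrt{r_ap_a}}{r_a\sqrt{r_b}}\leq\frac1{r_a\sqrt{r_b}}.
\]
Both kinds of weights in Lemma~\ref{lem:pair} are at most $3w(a,b)$. By Property~\ref{prop:dom},
\[
\delta\lesssim\sum_{(a_i,b_i):\ r_{b_i}<r_{a_i}}\ \prod_{i=1}^nw(a_i,b_i)\,|\det(a_1-b_1,\ldots,a_n-b_n)|.
\]
At the cost of a factor $n$, assume that $c:=a_n$ has the largest rank among the $a_i$. Fix its class $r_c\in(k/2,k]$.

For $i<n$, write $a_i-b_i=(a_i-c)-(b_i-c)$ and expand the determinant.
Each resulting term is $|\det(g_1-c,\ldots,g_n-c)|$, where $g_i\in\{a_i,b_i\}$ for $i<n$, $g_n=b_n$, and all $r_{g_i}\leq r_c$.
For $i<n$, summing the weight over the unused term of the pair gives at most
\[
\sum_{r<r_{g_i}}\frac1{r_{g_i}\sqrt r}+\sum_{r_{g_i}<r\leq k}\frac1{r\sqrt{r_{g_i}}}\leq\frac{2+\log k}{\sqrt{r_{g_i}}}.
\]
Let $\psi_k(s)=\phi_k(\max_is_i)$ for $s\in\R^n_{\geq0}$, and $\psi_k(s)=0$ elsewhere. Then
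\[
\int\psi_k=\int_0^\infty ns^{n-1}\phi_k(s)\,\mathrm{d}s\lesssim\log^n(2k).
\]
For the last pair, Eq.~\ref{eq:p} gives
\[
w(c,g_n)\leq\frac2{k\sqrt{r_{g_n}}}\,\psi_k(u_{g_1}-u_c,\ldots,u_{g_n}-u_c).
\]
Altogether,
\begin{equation}\label{eq:anchor}
\delta\lesssim\sum_k\frac{\log^{n-1}(2k)}k\sum_{c,g_1,\ldots,g_n\in T_k(\theta)}\frac{|\det(g_1-c,\ldots,g_n-c)|}{\sqrt{r_{g_1}\cdots r_{g_n}}}\,\psi_k(u_{g_1}-u_c,\ldots,u_{g_n}-u_c).
\end{equation}

If $T_k(\theta)\subset B$, the elements of $T_k(\theta)$ have the same ranks in $B$ as in $A$.
The inner sum of Eq.~\ref{eq:anchor} is therefore at most the corresponding sum over all $B\in\calB_k$ and $c,g_1,\ldots,g_n\in B$, with ranks taken in $B$.
For fixed $B$ and $c$, apply Lemma~\ref{lem:rank} with every $\calU_i=\{u_g-u_c:g\in B\}$.
The integral of the sum over $g_1,\ldots,g_n$ is $\lesssim k^{n/2}\log^{2n}(2k)$.
There are $\lesssim(t/k)^d$ choices of $B$ and at most $2k$ choices of $c$. Hence
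\[
\calN\lesssim\sum_k(t/k)^d\,k^{n/2}\log^{3n-1}(2k).
\]
If the system is standard or $n$ is even, then $d\leq n/2$, and the sum is $\lesssim t^{n/2}\log^{3n}t$.
Otherwise $d=(n+1)/2$, and the sum is $t^d\sum_kk^{-1/2}\log^{3n-1}(2k)\lesssim t^d$, since $k$ runs over powers of two.
\end{proof}

\section{Application to Fisher--Rao volumes}\label{sec:app}

The volume $\Vol(F)$ normalizes the Jeffreys prior of an exponential family, and $\log\Vol(F)$ is the model-dependent constant in Rissanen's expansion of the stochastic complexity~\cite{Ris}.
After merging outcomes with equal sufficient statistics, every exponential family of order $n$ on $t$ outcomes has a generator of the form of Eq.~\ref{eq:gen}.
This includes the Monte Carlo exponential family generators of~\cite{NH} with $t$ variates.
By Property~\ref{prop:kr} and Theorem~\ref{thm:unmixed}, the supremum over these families satisfies, for fixed $n\geq2$,
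\[
\sup\log\Vol(F)=\lceil n/2\rceil\log t+O(\log\log t).
\]
The error term is $O(1)$ for odd $n$. For $n=2$, the supremum is $\log t+\log\log t+O(1)$.

\section{Conclusion and perspectives}\label{sec:concl}

We have disproved the square-root conjecture in every dimension $n\geq2$ (Theorem~\ref{thm:false}), proved it up to logarithmic factors (Theorem~\ref{thm:mixed}), and determined the growth exponents for unmixed systems (Theorem~\ref{thm:unmixed}).
All the upper bounds compare a Fisher information volume with the number of solutions of convex equations built from fixed random samples.

The unmixed bounds match up to constants for $n=2$, and for odd $n$ with arbitrary variances.
In the other cases, including Theorem~\ref{thm:mixed}, we have not determined the exact power of the logarithm.
It would also be interesting to treat non-Gaussian coefficients, for which Property~\ref{prop:kr} is not available in this form.

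\appendix

\section{Pair decomposition of the Fisher metric}\label{sec:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Index the terms by rank as $a_1=o,a_2,\ldots,a_t$, so that $p_1\geq\cdots\geq p_t$.
Put $z_r=\inner{a_r-o}{y}$ and $\|z\|=(\sum_rp_rz_r^2)^{1/2}$. Then $z_1=0$ and $\sqrt{y^\top\nabla^2F\,y}\leq\|z\|$.

For $r\geq2$, there are $\lfloor r/2\rfloor\geq r/3$ integers $q$ with $r/2\leq q<r$.
Averaging $|z_r|\leq|z_r-z_q|+|z_q|$ over them gives $|z_r|\leq X_r+Y_r$, where $X_1=Y_1=0$ and
\[
X_r=\frac3r\sum_{r/2\leq q<r}|z_r-z_q|,\qquad Y_r=\frac3r\sum_{r/2\leq q<r}|z_q|.
\]
We have $\|X\|\leq\sum_r\sqrt{p_r}\,X_r$, which is the sum over near pairs in the statement.
For $Y$, the triangle inequality over $q$ and the monotonicity of $p_r$ give
\[
\|Y\|\leq\sum_{q\geq2}|z_q|\Big(\sum_{q<r\leq\min(2q,t)}\frac{9p_r}{r^2}\Big)^{1/2}\leq3\sum_{q\geq2}\sqrt{\frac{p_q}q}\,|z_q|,
\]
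which is the sum over top pairs. We conclude with $\|z\|\leq\|X\|+\|Y\|$.
\end{proof}

\end{document}
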